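\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\sprout}{\mathsf{Sprout}}
\newcommand{\cons}{\mathsf{Cons}_\Omega}
\newcommand{\extend}{\mathsf{Extend}}

\title{Learning deterministic $\omega$-automata with Sprout:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm $\sprout$ (Bohn, L\"oding 2021) builds a deterministic B\"uchi, generalized B\"uchi, parity or Rabin automaton from positive and negative examples. The main theorem about it says that it learns all languages with an informative right congruence in the limit with polynomial time and data. We give a short, self-contained proof. Instead of designing and verifying a characteristic sample for each acceptance type, we compute the acceptance condition from all loops of the target, where it cannot be wrong, and keep the few loops on which the result depends. We also show that the Rabin case is false as published: the algorithm can need exponentially many examples. A one-line change to its last step repairs this, and our proof covers the repaired version. The other three cases need no such change.
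\end{abstract}

\section{Introduction}

A passive learner turns a finite sample of labelled words into an automaton. It learns a class of languages in the limit with polynomial time and data if it runs in polynomial time and each language of the class has a characteristic sample of polynomial size, that is, a set of examples that forces a correct output whichever further examples are present~\cite{Higuera}. For finite words, the RPNI algorithm is such a learner~\cite{RPNI}. For infinite words, the closest analogue of the minimal DFA is a deterministic automaton with an informative right congruence (IRC), in which different states accept different languages~\cite{AF18}.

Angluin, Fisman and Shoval gave a learner for B\"uchi, co-B\"uchi and parity automata with an IRC~\cite{AFS}. Bohn and L\"oding extended RPNI to an algorithm $\sprout$ that is not confined to such automata. Their main theorem \cite[Theorem~9]{BL21} states that $\sprout$ learns the IRC languages of B\"uchi, generalized B\"uchi, parity and Rabin type with polynomial time and data. Later, Angluin and Fisman covered further acceptance types with their own learners, again type by type~\cite{AF24}, and Bohn and L\"oding gave a generic treatment of the part that infers the transition system~\cite{BL24}.

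Much of the proof in \cite{BL21} concerns the acceptance condition. For each of the four types it defines a sample by decomposing subsystems of the target into strongly connected components, and then compares the learned language with the target language. We avoid both the decompositions and the comparisons. A condition that is consistent with \emph{all} loops of the target is correct by definition. There may be exponentially many loops, but the algorithm only selects a few of them and forms a few unions, and a union needs just one witness per transition. Hence polynomially many loops already force the same output.

The rest of the proof also becomes shorter. The transition system is recovered by the usual RPNI argument, for which we need no minimal representatives. The analysis of the termination threshold is replaced by one long example. Short separating words, which \cite{BL21} takes from \cite{AFS}, come from the same elementary lemma as short words for loops. No result of these papers is assumed.

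In the Rabin case the theorem needs a correction. The procedure of \cite{BL21} outputs one Rabin pair for every positive loop in the sample. We prove that $\sprout$ then requires exponentially many examples, even for targets with three letters and one pair. It suffices to treat larger loops first and to skip those that are already accepted. This only deletes pairs from the output and never affects the transition system.

Reading off a sample from an idealized run is a known technique; see \cite{GM}, \cite[Proposition~13]{BL21} and \cite{LW}. Our witnesses for nested unions correspond to the spanning sets of Helmbold, Sloan and Warmuth~\cite{HSW}. Nor do we claim the largest-first rule as new: as we recall it, the Rabin learner of \cite{AF24} is greedy in the same way, and our count of the selected loops resembles the analysis of Horn clause learning in \cite{AFP}. What we add is a single argument for the four procedures of $\sprout$, and the lower bound.

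Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cons} deals with acceptance conditions on a known transition system. Section~\ref{sec:passive} describes $\sprout$ and proves the theorem and the lower bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Finite words over the alphabet $\Sigma$ are ordered length-lexicographically, and $x^{-1}L=\{w : xw\in L\}$. A \emph{transition system} $\TT=(Q,\Sigma,q_0,\delta)$ has a finite state set $Q$ and a partial function $\delta\colon\Delta\to Q$, where $\Delta=Q\times\Sigma$. Its \emph{transitions} are the pairs on which $\delta$ is defined. A finite word is \emph{readable} if it has a run from $q_0$. If an infinite word has a run, the transitions taken infinitely often form its \emph{infinity set}. Otherwise the word has the form $uaw$, where $u$ is readable and $ua$ is not. It then \emph{escapes} from the state reached by $u$, with \emph{escape-prefix} $ua$ and \emph{exit string} $aw$. The infinity sets of runs from $q_0$ are called \emph{loops}. They are the non-empty, reachable, strongly connected sets of transitions, so the union of two intersecting loops is a loop.

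We consider four types $\Omega$ of acceptance conditions. A non-empty set $X\subseteq\Delta$ satisfies
\begin{itemize}
\item a \emph{B\"uchi} condition $F\subseteq\Delta$ if it meets $F$;
\item a \emph{generalized B\"uchi} condition $\{F_1,\dots,F_k\}$ if it meets every $F_i$;
\item a \emph{parity} condition $\kappa\colon\Delta\to\mathbb N$ if $\min\kappa(X)$ is even;
\item a \emph{Rabin} condition $\{(E_1,F_1),\dots,(E_k,F_k)\}$ if it satisfies some pair $(E_i,F_i)$, which means that it avoids $E_i$ and meets $F_i$.
\end{itemize}
An \emph{$\Omega$-automaton} $\langle\TT,\CC\rangle$ accepts the words that have a run whose infinity set satisfies $\CC$. We write $n=|Q|$ and $m=|\Delta|$. We let $k$ be the number of sets or pairs of $\CC$, with $k=1$ for B\"uchi, parity and empty conditions. The \emph{size} of the automaton is $m+k$.

An automaton for $L$ has an \emph{IRC} if words $x,y$ with $x^{-1}L=y^{-1}L$ reach the same state. If there is such an $\Omega$-automaton, then $L$ is an \emph{$\Omega$-IRC language}, and its size is the least size of such an automaton. For $L\neq\emptyset$ we may delete all states that are unreachable or accept no word. The result is \emph{reduced}: its states are reachable and accept non-empty, pairwise different languages.

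An \emph{example} is a word $uv^\omega$, given by $u$ and $v\neq\varepsilon$; its length is $|uv|$. A \emph{sample} $S=(S_+,S_-)$ consists of disjoint finite sets of positive and negative examples, and its size $\|S\|$ is their total length. It is an \emph{$L$-sample} if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. An $L$-sample is determined by its set of words, and we identify the two. An $L$-sample $S_L$ is \emph{characteristic} for a learner if the learner returns an automaton for $L$ on every $L$-sample $S\supseteq S_L$.

One observation provides both short words for loops and short words that separate states.

\begin{lemma}\label{lem:short}
Let $p,q$ be states of $\TT$, not necessarily different, and let $w\in\Sigma^\omega$. There is an example $w'$ of length at most $\ell:=2|\Sigma|(n+1)^4$ such that, from each of $p$ and $q$, the words $w$ and $w'$ either both escape or have the same infinity set.
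\end{lemma}

\begin{proof}
Complete $\TT$ by a sink and form the product of the result with itself. It has $z=(n+1)^2$ states. The infinity set of $w$ from $(p,q)$ is strongly connected and has at most $z|\Sigma|$ transitions. Reach it from $(p,q)$ by a word $u$ with $|u|<z$. From there, let $v$ label a closed walk that uses exactly these transitions; length $z^2|\Sigma|$ suffices. Then $uv^\omega$ and $w$ have the same infinity set in the product, and hence in both components. Escaping corresponds to ending in the sink.
\end{proof}

\section{Consistency Algorithms}\label{sec:cons}

Fix a transition system $\TT$. A \emph{partial condition} is a pair $\HH=(\HH_0,\HH_1)$ of families of loops, called \emph{positive} and \emph{negative}, respectively. Inclusion of partial conditions is componentwise. An acceptance condition is \emph{consistent} with $\HH$ if all positive and no negative loops satisfy it. For $\sigma\in\{0,1\}$ and $Y\subseteq\Delta$ let
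\[
U_\sigma(Y)=\bigcup\{X\in\HH_\sigma : X\subseteq Y\}.
\]
We define a condition $\cons(\HH)$ of each type. Apart from the selection of Rabin pairs, these are the conditions computed in \cite[Section~3]{BL21}.

\paragraph{B\"uchi and generalized B\"uchi conditions.}
The B\"uchi condition is $\Delta\setminus U_1(\Delta)$. For the generalized B\"uchi condition, \emph{select} the inclusion-maximal loops of $\HH_1$ and return their complements in $\Delta$.

\paragraph{Parity conditions.}
For each start index $s\in\{0,1\}$ compute the descending chain
\[
Z_s=\Delta,\qquad Z_{i+1}=U_{(i+1)\bmod 2}(Z_i),
\]
until a set is empty or equals its predecessor. A chain that ends in $\emptyset$ defines the condition $\kappa(e)=\max\{i : e\in Z_i\}$. Return the condition of a shortest such chain, breaking a tie by a fixed rule. If there is no such chain, the result is undefined.

\paragraph{Rabin conditions.}
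For $P\in\HH_0$ let $R_P$ be the pair $(\Delta\setminus P,\ P\setminus U_1(P))$. Scan $\HH_0$ by decreasing cardinality and \emph{select} $P$ unless it satisfies $R_K$ for a previously selected $K$. Return the pairs of the selected loops. (In \cite{BL21} the pairs of all positive loops are returned.) Only subsets of $K$ satisfy $R_K$. So $P$ is selected if and only if it satisfies $R_K$ for no selected $K\supsetneq P$, and the order among loops of equal cardinality does not matter.

\begin{lemma}\label{lem:cons}
If some condition $\CC$ of type $\Omega$ is consistent with $\HH$, then $\cons(\HH)$ is defined and consistent with $\HH$.
\end{lemma}

\begin{proof}
\emph{B\"uchi and generalized B\"uchi.} The returned condition rejects exactly the subsets of $U_1(\Delta)$, respectively the subsets of negative loops. These include all negative loops. They are rejected by $\CC$ as well, so they include no positive loop.

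\emph{Parity.} Consider the chain whose start index has the parity of $\min\CC(\Delta)$. For every non-empty $Z_i$ we have $\min\CC(Z_i)\equiv i \pmod 2$, since each set after the first is a union of loops from $\HH_{i\bmod 2}$. So consecutive sets differ, and this chain ends in $\emptyset$. Now take any chain ending in $\emptyset$, and a loop $X\in\HH_\sigma$. Then $\min\kappa(X)$ is the largest $i$ with $X\subseteq Z_i$. This $i$ has parity $\sigma$, as otherwise $X\subseteq U_\sigma(Z_i)=Z_{i+1}$.

\emph{Rabin.} A negative loop inside $P$ lies in $U_1(P)$, so no negative loop satisfies $R_P$. Let $P\in\HH_0$ satisfy the pair $(E,F)$ of $\CC$. The negative loops inside $P$ avoid $E$ and must therefore avoid $F$. Thus $F\cap U_1(P)=\emptyset$, and
\begin{equation}\label{eq:rabin}
\text{every subset of $P$ that meets $F$ satisfies $R_P$.}
\end{equation}
In particular, each selected loop satisfies its own pair. The other positive loops were skipped because they satisfy a returned pair.
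\end{proof}

Hence one can decide in polynomial time whether a consistent condition exists: compute $\cons(\HH)$ and test it. We now come to the central step.

\begin{lemma}\label{lem:basis}
Let $\langle\TT,\CC\rangle$ be an $\Omega$-automaton for $L$, and let $\GG$ consist of all loops of $\TT$, classified by $\CC$. There is $\BB\subseteq\GG$ with at most $2km^2$ loops such that $\langle\TT,\cons(\HH)\rangle$ accepts $L$ whenever $\BB\subseteq\HH\subseteq\GG$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cons}, $\cons(\GG)$ agrees with $\CC$ on every loop, so it defines $L$. Follow the computation of $\cons(\GG)$ and put into $\BB$
\begin{itemize}
\item every selected loop, and
\item for every union $U_\sigma(Y)$ that is evaluated and every $e\in U_\sigma(Y)$, one loop $X\in\GG_\sigma$ with $e\in X\subseteq Y$.
\end{itemize}
We claim that $\BB\subseteq\HH\subseteq\GG$ implies $\cons(\HH)=\cons(\GG)$. Each of these unions has the same value for $\HH$ as for $\GG$: it is no larger since $\HH\subseteq\GG$, and no smaller since $\BB\subseteq\HH$. This gives the same B\"uchi condition and, step by step, the same parity chains. In the generalized B\"uchi case $\HH_1$ contains the maximal loops of $\GG_1$, so it has the same maximal loops. In the Rabin case the scan of $\HH_0$ repeats the scan of $\GG_0$, because the selected loops are present with unchanged pairs and the missing loops were skipped anyway.

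It remains to count. Assign each selected loop to a set $F_i$ of $\CC$ that it avoids (generalized B\"uchi) or to a pair of $\CC$ that it satisfies (Rabin). Suppose that two selected loops $P\neq P'$ with the same assignment intersect. Then $P\cup P'$ is a loop that avoids the same set, or satisfies the same pair. In the generalized B\"uchi case this contradicts maximality. In the Rabin case, neither of $P,P'$ contains the other, since by \eqref{eq:rabin} the smaller one would have been skipped. The positive loop $P\cup P'$ satisfies $R_K$ for some selected $K$. Then $K$ strictly contains both $P$ and $P'$, and one of them satisfies $R_K$. That one would have been skipped, a contradiction.

So loops with the same assignment are disjoint, and at most $km$ loops are selected. Each evaluated union contributes at most $m$ loops. There is one union for B\"uchi, none for generalized B\"uchi, at most $2m$ for parity, and one per selected loop for Rabin. Thus $\BB$ has at most $\max(2m^2,\ km+km^2)\le 2km^2$ loops.
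\end{proof}

\section{Passive learning}\label{sec:passive}

A sample $S$ induces on $\TT$ the partial condition $\HH(\TT,S)$, formed by the infinity sets of its non-escaping positive and negative examples. We call $\TT$ \emph{$\Omega$-consistent} with $S$ if
\begin{itemize}
\item some condition of type $\Omega$ is consistent with $\HH(\TT,S)$, and
\item no positive and negative example escape from the same state with the same exit string.
\end{itemize}
The threshold of \cite{BL21} is $\theta(S)=\max|u|+(\max|v|)^2+1$, where $uv^\omega$ ranges over $S$. We use only that it is polynomial in $\|S\|$ and at least $\max|u|$.

\paragraph{The algorithm $\sprout$.}
Start with a system $\TT$ that has one state and no transitions. While some positive example escapes, perform the following round.
\begin{enumerate}
\item Let $ua$ be the least escape-prefix of a positive example, and let $u$ reach the state $p$.
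\item If $|u|>\theta(S)$, apply $\extend$ to $\TT$ and leave the loop.
\item Try the existing states $q$ in the order of their creation, and set $\delta(p,a)=q$ for the first one that gives an $\Omega$-consistent system. If there is none, let $\delta(p,a)$ be a new state.
\end{enumerate}
Finally, return $\langle\TT,\cons(\HH(\TT,S))\rangle$.

The order of the trials in step~3 plays no role below. The fallback $\extend$ attaches new states through which exactly the exit strings of the positive examples obtain infinite runs. It is never called when our characteristic sample is present, so its implementation is irrelevant to the data bound. For definiteness we use the following one. For each undefined pair $(p,a)$, let $D_{p,a}$ be the set of all $w$ such that a positive example escapes from $p$ with exit string $aw$. The new states are the non-empty sets $x^{-1}D_{p,a}$ with $x\in\Sigma^*$. Put $\delta(p,a)=D_{p,a}$, and $\delta(D,b)=b^{-1}D$ for new states $D$, whenever these sets are non-empty.

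\begin{proposition}\label{prop:time}
On every sample $S$, $\sprout$ runs in polynomial time, and its output accepts all of $S_+$ and nothing in $S_-$.
\end{proposition}

\begin{proof}
The system is $\Omega$-consistent before each round. This holds initially because $S_+\cap S_-=\emptyset$. Transitions to old states are tested. A transition to a new state only moves the examples that escaped at $(p,a)$ to that state and removes the first letter of their exit strings.

If $\extend$ is called, the words with an infinite run from $D_{p,a}$ are exactly the members of this finite set. So afterwards no positive example escapes, while by $\Omega$-consistency the negative examples that escaped still do. The new infinity sets are positive and consist of new transitions. A condition of any of the four types can be extended to accept them without affecting the old loops. With or without $\extend$, Lemma~\ref{lem:cons} now shows that the output classifies $S$ correctly.

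Each execution of step~3 makes another prefix of a positive example readable, and this prefix has length at most $\theta(S)+1$. So there are polynomially many rounds and states. The examples have at most $\|S\|$ different suffixes. Any two of them differ within $d=\|S\|+\|S\|^2$ letters, because after $\|S\|$ letters they have a common period of at most $\|S\|^2$. Hence exit strings can be compared in polynomial time. Also, a new state $x^{-1}D_{p,a}$ with $|x|\ge d$ consists of a single suffix, so $\extend$ adds at most $d|S_+|+\|S\|$ states. The infinity set of $uv^\omega$ is found by reading $u$ and at most $|Q|$ copies of $v$. By Lemma~\ref{lem:cons}, the tests and the last step therefore take polynomial time.
\end{proof}

Next we force $\sprout$ to build the transition system of the target.

\begin{lemma}\label{lem:ts}
Let $\langle\TT,\CC\rangle$ be a reduced $\Omega$-automaton for $L$. There is an $L$-sample $S_\TT$ of at most $(m+1)n^2+1$ examples, each of length at most $n+\ell$, such that on every $L$-sample $S\supseteq S_\TT$ the loop of $\sprout$ ends with $\TT$, up to the names of states.
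\end{lemma}

\begin{proof}
We list the transitions of $\TT$ in the order in which they should be found. Let $\TT_0$ consist of $q_0$ alone, without transitions. As long as $\TT_i\neq\TT$, let $x_i$ be the least word that is readable in $\TT$ but not in $\TT_i$. Its proper prefixes are readable in $\TT_i$. Obtain $\TT_{i+1}$ by adding the last transition of its run, together with the target state. This ends with $\TT_r=\TT$ for some $r\le m$. By minimality, $x_i$ without its last letter labels a shortest path in $\TT_i$, so $|x_i|\le n$. Every state of $\TT_i$ is reached within $\TT_i$ by a word from $V=\{\varepsilon,x_0,\dots,x_{r-1}\}$.

Let $W$ contain, for each state, a word accepted from it, and for any two states, a word accepted from exactly one of them. By Lemma~\ref{lem:short} we can take at most $n^2$ examples of length at most $\ell$. Define
\[
S_\TT=VW\cup\{b^nc^\omega\}
\]
for two different letters $b,c$. The last word ensures $\theta(S)\ge n$. (If $|\Sigma|=1$, then $n=1$ and this word is not needed.)

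Suppose that $\sprout$ has built $\TT_i$ with $i<r$, and let $x_i$ reach the state $t$ in $\TT$. All prefixes of positive examples are readable in $\TT$, so none of their escape-prefixes is smaller than $x_i$. Moreover, $x_iW$ contains a positive example. So step~1 chooses $x_i$, and step~2 does nothing.

In step~3, every state $q\neq t$ fails the test. Indeed, let $y\in V$ reach $q$ in $\TT_i$, and let $w\in W$ separate $q$ from $t$. The examples $yw$ and $x_iw$ have opposite labels, but in the tested system both continue with $w$ from $q$. Thus they have the same infinity set, or they escape from the same state with the same exit string.

If $t$ belongs to $\TT_i$, it passes the test, since the tested system is part of $\TT$: the condition $\CC$ classifies the infinity sets correctly, and two examples that continue alike from the same state have the same label. If $t$ does not belong to $\TT_i$, a new state is created. In both cases the round produces $\TT_{i+1}$. In $\TT_r=\TT$ no positive example escapes, and the loop ends.
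\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be the B\"uchi, generalized B\"uchi, parity or Rabin type, with Rabin pairs selected as in Section~\ref{sec:cons}. Then $\sprout$ learns the $\Omega$-IRC languages in the limit with polynomial time and data. A characteristic sample with $O(mn^2+km^2)$ examples of length $O(|\Sigma|n^4)$ exists.
\end{theorem}

\begin{proof}
The time bound is Proposition~\ref{prop:time}. If $L=\emptyset$, there are no positive examples, so the output has no transitions and is correct. Otherwise take a reduced $\Omega$-automaton $\langle\TT,\CC\rangle$ of least size for $L$. Let $S_L$ consist of $S_\TT$ and, for each loop of the family $\BB$ from Lemma~\ref{lem:basis}, one example with that infinity set. By Lemma~\ref{lem:short}, length $\ell$ suffices for these examples.

Let $S\supseteq S_L$ be an $L$-sample. By Lemma~\ref{lem:ts}, $\sprout$ builds $\TT$. Since $\BB\subseteq\HH(\TT,S)\subseteq\GG$, its output accepts $L$ by Lemma~\ref{lem:basis}.
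\end{proof}

This completes the proof. We finish by showing that the Rabin case cannot be proved for the procedure as published.

\begin{proposition}\label{prop:lower}
Suppose that $\sprout$ returns the pairs $R_P$ of all positive loops $P$, as in \cite[Algorithm~2]{BL21}. For every $n\ge1$ there is a reduced Rabin automaton with $n$ states, three letters and one pair such that every characteristic sample for its language has at least $2^n-O(n^3)$ examples.
\end{proposition}

\begin{proof}
Take the states $0,\dots,n-1$, with $0$ initial. Both $a$ and $b$ lead from $i$ to $i+1\bmod n$, and state $0$ has a self-loop on $c$. The only pair is $(\emptyset,\{(0,c)\})$. The word $a^{n-i}c^\omega$ is accepted from state $i$ and from no other, so the automaton is reduced. Call its transition system $\TT$ and its language $L$.

Let $S$ be an $L$-sample such that $S\cup S_\TT$ has fewer than $2^n$ examples. The words $x^\omega$ with $x\in\{a,b\}^n$ have $2^n$ different infinity sets. So for some such $x$, the infinity set $N$ of $x^\omega$ is not that of any example in $S\cup S_\TT$. Add the positive example $(xc)^\omega$, whose infinity set is $P=N\cup\{(0,c)\}$.

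The loop of $\sprout$ is unchanged, so on the resulting sample it builds $\TT$ by Lemma~\ref{lem:ts}. A negative loop inside $P$ avoids $(0,c)$ and therefore equals the simple cycle $N$, which no example induces. Hence $U_1(P)=\emptyset$, and the output contains the pair $(\Delta\setminus P,P)$. It thus accepts $x^\omega\notin L$, and $S$ is not characteristic. Since $S_\TT$ has $O(n^3)$ examples, the bound follows.
\end{proof}

The error in the Rabin lemma in the appendix of \cite{BL21} is already visible for $n=1$. There the sample prescribed for the acceptance condition can be taken to be $(\{(abc)^\omega\},\{(ab)^\omega\})$. Once the positive example $(ac)^\omega$ is added, the returned condition accepts $a^\omega$.

\section{Conclusion}\label{sec:concl}

The completeness of $\sprout$ for IRC languages rests on two facts. A wrong transition is refuted by two examples, and the acceptance condition computed from all loops depends on only polynomially many of them. This yields the theorem of Bohn and L\"oding as stated for B\"uchi, generalized B\"uchi and parity automata. For Rabin automata the published statement fails, and it holds once loops that are already accepted are skipped.

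Like the original theorem, ours asserts that small characteristic samples exist. We have not considered the cost of computing them from the target automaton, a question that Angluin and Fisman settle for their learners in \cite{AF24}.

\end{document}
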